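\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\proj}{Proj}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\hH}{\widehat{\mathbf{H}}_n}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{A martingale-free proof of convergence of\\ multi $Q$-learning with linear function approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Carvalho, Santos and Melo that multi $Q$-learning with linear function approximation converges almost surely when its lookahead is deep enough. The argument consists of one inner-product inequality, one telescoping sum and an induction with two cases. It uses no differential equation, no martingale theory and no separate proof that the iterates are bounded. The depth threshold it yields is at most a quarter of the original one. Finally, the same proof covers the single-tree target in stochastic environments, where we show that the target can be biased and we identify the resulting limit.
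\end{abstract}

\section{Introduction}

A reinforcement learning agent can act optimally once it knows the optimal value of every action in every state. With one stored number per state and action, $Q$-learning finds these values~\citep{watkins}. With a linear combination of features in place of the table, it may diverge~\citep{baird,tvr96}.

\citet{csm} restore convergence by looking $n$ steps ahead in each update. Their main theorem says that, for large $n$, the resulting algorithm converges to the fixed point of the projected $n$-th power of the Bellman operator.\footnote{A journal version appeared in 2025. Our numbering and comments refer only to the 2023 preprint.} Their proof verifies, in four lemmas, the hypotheses of the stability and convergence theorems of the o.d.e.\ method~\citep{borkarmeyn,borkar}. A shorter standard route would go through the theorem of \citet{rs}. Both routes rest on martingale convergence.

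We show that none of this is needed. An estimate on expectations implies that a weighted sum of the squared errors is finite. Since the steps are small, this sum also pays for all the movement of the iterates outside any ball around the solution, and so they converge. We borrow this pattern from optimization, as detailed in Section~\ref{sec:rw}. This paper offers:
\begin{itemize}
    \item A complete proof of the convergence theorem whose only outside tools, beyond linear algebra and the basic rules of expectation, are Banach's fixed-point theorem and monotone convergence.
    \item A smaller depth threshold, from a condition whose constant cannot be improved.
    \item The limit of the algorithm when its target is built from one random lookahead tree.
\end{itemize}

\section{Background}

We work in a Markov decision problem (MDP) with finite state space $\mathcal{X}$, finite action space $\mathcal{A}$, discount $\gamma\in[0,1)$ and random rewards of absolute value at most $r_{\max}$. Finiteness of $\mathcal{X}$ is already implied by Assumption~2 of \citet{csm}. The Bellman operator maps a function $q:\mathcal{X}\times\mathcal{A}\to\mathbb{R}$ to
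\begin{align*}
    (\bH q)(x,a)=\E\Big[r+\gamma\max_{a'\in\mathcal{A}}q(x',a')\Big],
\end{align*}
where $r$ and $x'$ are the reward and the state that follow $(x,a)$.

\subsection{Function approximation}

Let $\mu$ be a distribution on $\mathcal{X}\times\mathcal{A}$ whose smallest mass is $\mu_{\min}>0$. We write $\langle q,p\rangle=\E_\mu[q(x,a)p(x,a)]$ and $\norm{q}=\langle q,q\rangle^{1/2}$, so that $\norm{q}\le\norm{q}_\infty$. Features $\phi:\mathcal{X}\times\mathcal{A}\to\mathbb{R}^k$ define the functions $q_\omega=\phi^T\omega$, for $\omega\in\mathbb{R}^k$. These form a subspace $\mathcal{Q}$, and $\proj$ is the orthogonal projection onto it. We set $\phi_{\max}=\max_{x,a}\norm{\phi(x,a)}_2$.

\subsection{$Q$-learning with linear function approximation}

Starting from any fixed $\omega_0$, the algorithms we consider iterate
\begin{align}\label{eq:update}
    \omega_{t+1}=\omega_t+\alpha_t\,\phi(x_t,a_t)\big(\tau_{t+1}-q_{\omega_t}(x_t,a_t)\big),
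\end{align}
with deterministic learning rates $\alpha_t\ge0$ and random targets $\tau_{t+1}$. We say that the targets \emph{sample} an operator $\bT$ if, for some constant $B$ and all $t$,
\begin{align}\label{eq:sample}
    \E[\tau_{t+1}\mid\omega_t,x_t,a_t]=(\bT q_{\omega_t})(x_t,a_t)
    \qquad\text{and}\qquad
    |\tau_{t+1}|\le B(1+\norm{\omega_t}_2).
\end{align}
For instance, the targets of ordinary $Q$-learning sample $\bH$.

\section{Multi-Bellman operator}\label{sec:mbo}

The multi-Bellman operator of depth $n\ge1$ is the $n$-fold composition $\bH^n$. To estimate it at $(x,a)$, \citet{csm} grow a tree. They simulate $(x,a)$ and then try every action at every state reached, down to depth $n$. We take each simulation to be a fresh draw. A sequence $b\in\mathcal{A}^n$ selects a branch, on which $(x,a)$ yields reward $R_0$ and state $Y_1$, and $(Y_j,b_j)$ yields $R_j$ and $Y_{j+1}$. The \emph{tree value} of $q$ is
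\begin{align}\label{eq:tree}
    \max_{b\in\mathcal{A}^n}\Big[\sum_{j=0}^{n-1}\gamma^jR_j+\gamma^nq(Y_n,b_n)\Big],
\end{align}
and we call its expectation $(\hH q)(x,a)$. If transitions and rewards are deterministic, then \eqref{eq:tree} is just $(\bH^nq)(x,a)$ written out, so $\hH=\bH^n$. The two operators differ in general, but they share the only property we use.

\begin{lemma}\label{lem:sup}
    For $\bT\in\{\bH^n,\hH\}$ and all $q$ and $p$, we have $\norm{\bT q-\bT p}_\infty\le\gamma^n\norm{q-p}_\infty$.
\end{lemma}

\subsection{Linear function approximation}

\begin{assumption}\label{ass:features}
    The matrix $\Sigma=\E_\mu[\phi\phi^T]$ is invertible.
\end{assumption}
With $\sigma_{\max}=\norm{\Sigma^{-1}}_2$, this gives $\norm{q_\omega}^2=\omega^T\Sigma\omega\ge\norm{\omega}_2^2/\sigma_{\max}$. We may therefore define the finite numbers
\begin{align*}
    \kappa=\max_{\omega\ne0}\frac{\norm{q_\omega}_\infty}{\norm{q_\omega}}
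    \qquad\text{and}\qquad
    N=\frac{\log\kappa}{\log(1/\gamma)},
\end{align*}
with $N=0$ if $\gamma=0$. The condition $n>N$ means that $\kappa\gamma^n<1$.

\begin{proposition}\label{prop:drift}
    Under Assumption~\ref{ass:features}, let $n>N$ and $\bT\in\{\bH^n,\hH\}$. Exactly one $\bar\omega$ satisfies $q_{\bar\omega}=\proj(\bT q_{\bar\omega})$. Moreover, with $c=(1-\kappa\gamma^n)/\sigma_{\max}>0$, every $\omega$ satisfies
    \begin{align*}
        \langle q_\omega-q_{\bar\omega},\,\bT q_\omega-q_\omega\rangle\le-c\norm{\omega-\bar\omega}_2^2 .
    \end{align*}
\end{proposition}
In words, there is a unique solution and the mean update points towards it. We denote the solution by $\tilde\omega^n$ when $\bT=\bH^n$ and by $\hat\omega^n$ when $\bT=\hH$.

\section{Multi $Q$-learning}\label{sec:mql}

Multi $Q$-learning is the update \eqref{eq:update} with targets that sample $\bH^n$. The remaining two assumptions are also those of \citet{csm}.

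\begin{assumption}\label{ass:data}
    Each pair $(x_t,a_t)$ is drawn from $\mu$, independently of the past.
\end{assumption}
\begin{assumption}\label{ass:rates}
    The series $\sum_t\alpha_t$ diverges and the series $\sum_t\alpha_t^2$ converges.
\end{assumption}

\begin{theorem}\label{thm:main}
    Let Assumptions~\ref{ass:features}--\ref{ass:rates} hold and let $n>N$.
    \begin{enumerate}
        \item[(a)] If the targets sample $\bH^n$, then $\lim_{t\to\infty}\norm{\omega_t-\tilde\omega^n}_2=0$ almost surely.
        \item[(b)] If $\tau_{t+1}$ is the tree value \eqref{eq:tree} of $q_{\omega_t}$ at $(x_t,a_t)$, then $\lim_{t\to\infty}\norm{\omega_t-\hat\omega^n}_2=0$ almost surely.
    \end{enumerate}
\end{theorem}

Part (a) is Theorem~1 of \citet{csm}, whose proof gives the threshold $-\log_\gamma(\sigma_{\max}\phi_{\max}^2/\mu_{\min})$. We have both $\kappa^2\le\sigma_{\max}\phi_{\max}^2$ and $\kappa^2\le1/\mu_{\min}$. Multiplying these bounds shows that $N$ is at most a quarter of that threshold.

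We state part (b) because \citet{csm} use the tree value as their target and treat it as a sample of $\bH^n$. Whenever that is correct, as in deterministic MDPs, we have $\hat\omega^n=\tilde\omega^n$. In stochastic MDPs it can fail, and Section~\ref{sec:examples} shows that convergence of the tree version to $\tilde\omega^n$ can then be false. A target that samples $\bH^n$ in every MDP, and can be computed from a known model, is $r_t+\gamma\max_a(\bH^{n-1}q_{\omega_t})(x_t',a)$, where $r_t$ and $x_t'$ follow $(x_t,a_t)$.

We close the section with an outline. The appendix contains all the proofs in full.

\begin{proof}[Outline of the proof]
Let $u_t$ be the distance from $\omega_t$ to the claimed limit. We expand $\E[u_{t+1}^2]$, apply Proposition~\ref{prop:drift} and telescope. This shows that $\sum_t\alpha_tu_t^2$ has finite mean, so it is finite almost surely. Since $\sum_t\alpha_t=\infty$, we have $u_t\le\varepsilon$ infinitely often. While $u_t>\varepsilon$, the length of a step is at most a constant times $\alpha_tu_t^2$. Late steps of this kind have total length at most $\varepsilon$, so $u_t$ eventually stays below $3\varepsilon$.
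\end{proof}

\section{Examples}\label{sec:examples}

Two small problems show the extent of Theorem~\ref{thm:main}. The first concerns the depth and the second concerns the target.

\paragraph{$\omega\to2\omega$}
In this example of \citet{tvr96}, there is one action, rewards vanish, and two states with features $1$ and $2$ both lead to the second state. Let $\mu$ give the second state mass $\delta\in(0,1)$. Then $\kappa=2/\sqrt{1+3\delta}$. For $\delta=1/2$ and $\gamma=0.9$, Theorem~\ref{thm:main} applies from $n=3$, whereas the original threshold requires $n\ge12$.

The fixed-point equation reads $(1+3\delta)\omega=2\gamma^n(1+\delta)\omega$. If we choose $\gamma^n=(1+3\delta)/(2+2\delta)$, every $\omega$ solves it, while $\kappa\gamma^n=\sqrt{1+3\delta}/(1+\delta)$ tends to $1$ as $\delta\to0$. Hence no larger constant can replace $1$ in the condition $\kappa\gamma^n<1$.

\paragraph{Coin flips}
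Take states $\{-1,1\}$, two actions, reward equal to the current state, and a uniformly random next state. Let $\mu$ be uniform, $\phi\equiv1$ and $\gamma\in(0,1)$, so that $N=0$. Here $(\bH^nq_\omega)(x,a)=x+\gamma^n\omega$, and therefore $\tilde\omega^n=0$.

The tree value is $M+\gamma^n\omega$, where $M$ is the largest discounted reward sum along a branch. For $n\ge3$, consider the branch that chooses $b_1$ to get the larger of the two draws of $Y_2$ and then plays a fixed action. On it, $R_2$ has mean $1/2$ and, with $x$ uniform, all other rewards have mean zero. Thus
\begin{align*}
    \hat\omega^n=\frac{\E[M]}{1-\gamma^n}\ge\frac{\gamma^2}{2}.
\end{align*}
By part (b), the tree version misses $\tilde\omega^n$ by at least $\gamma^2/2$ at every depth $n\ge3$.

\section{Related work}\label{sec:rw}

\subsection{Convergence results}

We group earlier arguments by the tool that delivers almost sure convergence.

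\paragraph{O.d.e.\ methods}
The closest work is that of \citet{csm}. The algorithm, the statement of Theorem~\ref{thm:main}(a), Lemma~\ref{lem:sup} for $\bH^n$, and the idea that $\gamma^n$ can absorb the cost of changing norms are theirs. They check Lipschitz continuity of the mean update, a martingale condition on the noise, stability of the mean o.d.e., and stability of a rescaled o.d.e. They then invoke \citet{borkar}. Our Proposition~\ref{prop:drift} plays the role of their contraction and Lyapunov computations, and follows the way \citet{tvr97} derive a drift inequality from a contraction. \citet{limlee} obtain depth thresholds for off-policy $n$-step policy evaluation, and also conclude with the o.d.e.\ method.

\paragraph{Supermartingale methods}
The theorem of \citet{rs} is the usual way to avoid the o.d.e. \citet{vidyasagar} advocates it as the simpler approach, \citet{zhang} uses it to formally verify convergence of tabular $Q$-learning and linear TD, and \citet{nguyen} use it under weaker moment conditions. A proof of Theorem~\ref{thm:main} along these lines would use Proposition~\ref{prop:drift} and a conditional form of our expansion of the squared error. It would then need the Robbins--Siegmund theorem and, behind it, Doob's convergence theorem. We replace those two theorems by Step~2 of Lemma~\ref{lem:sa}, a short induction about real numbers. That lemma assumes drift only in unconditional mean, so its hypotheses do not even involve a filtration.

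\paragraph{Summability methods}
Both steps of Lemma~\ref{lem:sa} have precedents. The telescoping sum goes back to \citet{rm}. A nonnegative sequence with increments $O(\alpha_t)$ and finite $\alpha_t$-weighted sum tends to zero when $\sum_t\alpha_t=\infty$. This fact appears in \citet{alber}, and a related excursion argument appears in \citet{bt}. \citet{mairal} and \citet{liorabona} combine it with bounds in expectation to prove almost sure stationarity in stochastic optimization. Our Step~2 is a small variant in which the increments may grow with the sequence itself. What we add is the observation that this variant settles boundedness and convergence of multi $Q$-learning at once.

\subsection{Lookahead and planning}

The tree \eqref{eq:tree} is the sparse sampling tree of \citet{kearns} with one draw per action. The gap between $\hH$ and $\bH^n$ is an instance of the familiar overestimation caused by maximizing over noisy estimates~\citep{hasselt}.

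\section{Conclusion}

The convergence of multi $Q$-learning follows from two facts: the mean update points towards the solution, and the update grows at most linearly with the error. A telescoping sum and an induction lead from these facts to almost sure convergence.

\subsection{Limitations}

Like the original theorem, ours assumes independent samples from a fixed distribution. The condition $\kappa\gamma^n<1$ has the best constant over all problems, but a particular problem may need less depth. The proof gives no almost sure rate.

\subsection{Future work}

Step~2 of Lemma~\ref{lem:sa} does not depend on how the data are generated. For Markovian or slowly changing data, it would therefore suffice to bound $\sum_t\alpha_t\E[u_t^2]$. It would also be useful to know how few simulations per update suffice to remove the bias of the tree.

\appendix
\section{Appendix}

Section~\ref{app:back} proves a general convergence lemma. Section~\ref{app:mbo} proves the two statements of Section~\ref{sec:mbo}. Section~\ref{app:mql} combines them into Theorem~\ref{thm:main}.

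\subsection{Background}\label{app:back}

\begin{lemma}\label{lem:sa}
    Let random vectors satisfy $e_{t+1}=e_t+\alpha_td_t$, with $e_0$ fixed and $\alpha_t$ as in Assumption~\ref{ass:rates}. Write $u_t=\norm{e_t}_2$. Suppose that, for constants $c,C>0$ and all $t$,
    \begin{align*}
        \norm{d_t}_2\le C(1+u_t)
        \qquad\text{and}\qquad
        \E[e_t^Td_t]\le-c\,\E[u_t^2].
    \end{align*}
    Then $u_t\to0$ almost surely.
\end{lemma}

\begin{proof}
\emph{Step 1: telescoping.} By induction each $u_t$ is a bounded random variable, so $m_t=\E[u_t^2]$ is finite. Expanding the square gives
\begin{align*}
    m_{t+1}\le m_t-2c\alpha_tm_t+2C^2\alpha_t^2(1+m_t).
\end{align*}
Since $\alpha_t\to0$, for all large $t$ we have $2C^2\alpha_t\le c$, and hence
\begin{align*}
    c\alpha_tm_t\le m_t-m_{t+1}+2C^2\alpha_t^2 .
\end{align*}
Summing gives $\sum_t\alpha_tm_t<\infty$. By monotone convergence, $\sum_t\alpha_tu_t^2$ has finite mean, so it is finite almost surely.

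\emph{Step 2: induction.} Fix an outcome for which this sum is finite. Fix $\varepsilon>0$ and let $K=C(1+\varepsilon)/\varepsilon^2$. Because $\sum_t\alpha_t=\infty$, there are arbitrarily large $s$ with $u_s\le\varepsilon$. Take one so large that
\begin{align*}
    K\sum_{j\ge s}\alpha_ju_j^2\le\varepsilon
    \qquad\text{and}\qquad
    C(1+\varepsilon)\alpha_t\le\varepsilon\quad\text{for all }t\ge s .
\end{align*}
For $t\ge s$, the bound $u_{t+1}\le u_t+C\alpha_t(1+u_t)$ leaves two cases.
\begin{itemize}
    \item If $u_t\le\varepsilon$, then $u_{t+1}\le2\varepsilon$.
    \item If $u_t>\varepsilon$, then $C(1+u_t)\le Ku_t^2$, so $u_{t+1}\le u_t+K\alpha_tu_t^2$.
\end{itemize}
By induction, $u_t\le2\varepsilon+K\sum_{j=s}^{t-1}\alpha_ju_j^2\le3\varepsilon$ for all $t\ge s$. As $\varepsilon$ was arbitrary, $u_t\to0$.
\end{proof}

\subsection{Multi-Bellman operator}\label{app:mbo}

\begin{proof}[Proof of Lemma~\ref{lem:sup}]
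If every argument of a maximum or of an average moves by at most $\eta$, so does the result. Replacing $q$ by $p$ therefore moves \eqref{eq:tree}, and its mean, by at most $\gamma^n\norm{q-p}_\infty$. Likewise $\norm{\bH q-\bH p}_\infty\le\gamma\norm{q-p}_\infty$, and we apply this $n$ times.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
For $q,p\in\mathcal{Q}$, Lemma~\ref{lem:sup} and the definition of $\kappa$ give
\begin{align}\label{eq:contract}
    \norm{\bT q-\bT p}\le\gamma^n\norm{q-p}_\infty\le\kappa\gamma^n\norm{q-p}.
\end{align}
An orthogonal projection does not increase norms, so $\proj\bT$ is a contraction of $\mathcal{Q}$. By Banach's theorem it has a unique fixed point $q_{\bar\omega}$, and $\bar\omega$ is unique by Assumption~\ref{ass:features}.

The residual $\bT q_{\bar\omega}-q_{\bar\omega}$ is orthogonal to $\mathcal{Q}$, and in particular to $v=q_\omega-q_{\bar\omega}$. By Cauchy--Schwarz and \eqref{eq:contract},
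\begin{equation*}
    \langle v,\bT q_\omega-q_\omega\rangle
    =\langle v,\bT q_\omega-\bT q_{\bar\omega}\rangle-\norm{v}^2
    \le-(1-\kappa\gamma^n)\norm{v}^2
    \le-c\norm{\omega-\bar\omega}_2^2 . \qedhere
\end{equation*}
\end{proof}

\subsection{Multi $Q$-learning}\label{app:mql}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In part (a) the targets sample $\bT=\bH^n$. In part (b) they sample $\bT=\hH$, by the definition of $\hH$ and because $|\tau_{t+1}|\le nr_{\max}+\phi_{\max}\norm{\omega_t}_2$. Take $\bar\omega$ and $c$ from Proposition~\ref{prop:drift}, and let
\begin{align*}
    e_t=\omega_t-\bar\omega,
    \qquad
    d_t=\phi(x_t,a_t)\big(\tau_{t+1}-q_{\omega_t}(x_t,a_t)\big).
\end{align*}
The bound in \eqref{eq:sample} gives $\norm{d_t}_2\le C(1+\norm{e_t}_2)$ with $C=\phi_{\max}(B+\phi_{\max})(1+\norm{\bar\omega}_2)$.

Next, $e_t^T\phi=q_{\omega_t}-q_{\bar\omega}$. We average over the target using \eqref{eq:sample}, and then over $(x_t,a_t)$ using Assumption~\ref{ass:data}. With Proposition~\ref{prop:drift}, this gives
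\begin{align*}
    \E[e_t^Td_t]=\E\big[\langle q_{\omega_t}-q_{\bar\omega},\,\bT q_{\omega_t}-q_{\omega_t}\rangle\big]\le-c\,\E\big[\norm{e_t}_2^2\big].
\end{align*}
By Lemma~\ref{lem:sa}, $\omega_t\to\bar\omega$ almost surely.
\end{proof}

\paragraph{Remark on unbounded targets}
Although bounded rewards make this unnecessary, the bound in \eqref{eq:sample} can be weakened to $\E[\tau_{t+1}^2\mid\omega_t]\le B^2(1+\norm{\omega_t}_2)^2$. Then $\E[\norm{d_t}_2^2\mid\omega_t]\le C^2(1+u_t)^2$, each $m_t$ is finite by induction, and the estimates of Step~1 are unchanged. The step lengths $\ell_t=\alpha_t\norm{d_t}_2$ satisfy
\begin{align*}
    \E\sum_t\ell_t^2\le2C^2\sum_t\alpha_t^2(1+m_t)<\infty,
    \qquad
    \E\sum_t\ell_t\mathbf{1}(u_t>\varepsilon)\le K\sum_t\alpha_tm_t<\infty .
\end{align*}
So, almost surely, $\ell_t\to0$ and $\sum_t\ell_t\mathbf{1}(u_t>\varepsilon)$ converges for every rational $\varepsilon>0$. Since $u_{t+1}\le u_t+\ell_t$, Step~2 applies with $\ell_t$ in place of $C(1+\varepsilon)\alpha_t$ and $\ell_t\mathbf{1}(u_t>\varepsilon)$ in place of $K\alpha_tu_t^2$.

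\end{document}
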